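# ON THE ERROR OF THE CHI-SQUARE APPROXIMATION AND THE LATTICE POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

Consider the squared length of a standardized sum of $n$ independent random vectors in $\mathbb R^d$ with bounded average fourth moment. The best exponent in its $\chi^2$ approximation, uniformly over the distributions, is shown to be $(d-\theta_d)/2$, where $\theta_d$ is the exponent in the lattice point problem for ellipsoids. Esseen's exponent $d/(d+1)$ is thereby improved in dimensions two, three and four.

## 1. Introduction.

Bhattacharya [4] tests whether $d$ conditional quantile functions agree with prescribed curves. He splits the sample into $k$ fractile groups of size $n$, computes a frequency $\chi^2$ in each group, and takes the largest. His limit theorem requires $n\ge (k\log k)^{1+1/d}$. This condition is inherited from Esseen's bound for the error of the $\chi^2$ approximation in a single group. We ask how large that error can really be, when the cell indicators are replaced by arbitrary scores.

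Let $S$ be a sum of $n$ independent copies of a random vector in $\mathbb R^d$ with mean zero, identity covariance and finite fourth moment. Esseen [6] proved in 1945 that

$$\Delta_n=\sup_x\big|P[\,|S|^2\le nx\,]-P[\chi^2_d\le x]\big|=O(n^{-d/(d+1)}),$$

with a constant depending only on $d$ and the fourth moment. Matthes [14] extended this approach to smooth convex bodies. The optimal order $1/n$ was obtained by Bentkus and Götze [3] for $d\ge9$ and by Götze and Zaitsev [7] for $d\ge5$. For $d=2,3,4$ we know of no earlier improvement of Esseen's exponent that covers all distributions. Bounds valid over all ellipsoids at once, such as those of Zhilova [18], concern a different question: that class approximates half-spaces, for which the order $n^{-1/2}$ cannot be improved.

For lattice-valued summands, $\Delta_n$ is closely related to the error in counting lattice points in an ellipsoid. Esseen observed this, and Yarnold [17] and Assylbekov [1], among others, used it for multinomial statistics. We prove that, as far as the exponent is concerned, *no distribution is worse than the lattice distributions*.

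Let $\theta_d$ be the infimum of the numbers $\theta$ such that

$$\#(\mathbb Z^d\cap t\Omega)=t^d\operatorname{vol}\Omega+O_\Omega(t^\theta)$$

for every ellipsoid $\Omega$ with the origin in its interior. Theorem 2 shows that $\Delta_n=O(n^{-\gamma})$, uniformly under a bound on the fourth moment, for every $\gamma<(d-\theta_d)/2$. It also shows that this fails for every $\gamma>(d-\theta_d)/2$. The upper bound does not require identical distributions. Theorem 3 gives the following values.

| Dimension | Esseen's exponent | Proved here for every $\gamma$ below |
|---|---|---|
| 2 | $2/3$ | $285/416=0.685\ldots$ |
| 3 | $3/4$ | $243/316=0.768\ldots$ |
| 4 | $4/5$ | $1$, which is best possible |

We do not determine $\theta_2$ or $\theta_3$, and we do not settle the endpoint $\gamma=(d-\theta_d)/2$.

The main step is Lemma 2. At the relevant frequencies, the set on which the characteristic function of $S$ is appreciable is either too small to matter or lies very close to an exact lattice. The lemma is in the spirit of the level set method of Halász [9] and the inverse Littlewood–Offord theorems [15, 16], though it uses none of these results. It borrows two standard devices: packing translates along a shortest path in a Cayley graph, and correcting an approximate homomorphism by averaging (compare Kazhdan [13]). Lemma 5 is the argument of Götze and Margulis [5], carried to dimension four at the cost of an arbitrarily small power.

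Sections 3 and 4 contain the main lemmas. Section 5 treats smooth convex bodies of positive curvature, and section 6 treats balls. Section 7 returns to fractile groups.

## 2. Problem, assumptions and notations.

Throughout, $d\ge2$, and $X_1,\dots,X_n$ are independent random vectors in $\mathbb R^d$ such that

(i) $EX_i=0$ for each $i$;

(ii) $n^{-1}\sum_i\operatorname{Cov}X_i=I$;

(iii) $n^{-1}\sum_iE|X_i|^4\le\beta$.

Put $S=\sum_i X_i$ and $R=\sqrt n$, and define $\Delta_n$ as above. We write $e(u)=\exp(2\pi iu)$, and $\|u\|$ for the distance from $u$ to the nearest integer. The volume of a set $A$ is $|A|$. The notation $u\ll v$ means $|u|\le Cv$. The constant may depend on $d$, $\beta$ and other parameters held fixed, but not on $n$ or otherwise on the distributions.

Let $f(\xi)=Ee(\xi\cdot S)$. The one-term Edgeworth approximation $\Psi$ is the signed measure with transform

$$g(\xi)=\int e(\xi\cdot x)\,d\Psi(x)=e^{-2\pi^2n|\xi|^2}\Big(1+\frac{(2\pi i)^3}{6}\sum_jE(\xi\cdot X_j)^3\Big).$$

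Its density is

$$\psi(x)=R^{-d}\varphi(x/R)\{1+R^{-1}p(x/R)\},\tag{1}$$

where $\varphi$ is the standard normal density and $p$ is an odd cubic polynomial with coefficients $O(1)$. On sets symmetric about the origin, $\Psi$ agrees with $N(0,nI)$.

An *ovaloid* is a compact convex set with the origin in its interior, whose boundary is $C^\infty$ and has positive Gaussian curvature everywhere. Call $\theta\ge0$ *admissible* for an ovaloid $\Omega$ if

$$\#(\mathbb Z^d\cap t\Omega')=t^d|\Omega'|+O(t^\theta),\qquad t\to\infty,\tag{2}$$

for each affine image $\Omega'$ of $\Omega$ with the origin in its interior. The constant in (2) may depend on $\Omega'$ in any way. Let $\theta(\Omega)$ be the infimum of the admissible numbers. For the unit ball it is $\theta_d$.

The following published results will be used. Put $F_t(\xi)=\int_{t\Omega}e(-\xi\cdot x)\,dx$. Let $H_+(\xi)$ and $H_-(\xi)$ be the maximum and the minimum of $-\xi\cdot x$ over $\Omega$. These functions are smooth away from $0$ and positively homogeneous of degree one.

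**Theorem (Hlawka [11], Herz [10]).** For an ovaloid there are smooth, nowhere vanishing functions $\rho_\pm$ on $\mathbb R^d\setminus\{0\}$, positively homogeneous of degree $-(d+1)/2$, such that

$$t^{-(d-1)/2}F_t(\xi)=\sum_\pm\rho_\pm(\xi)e(tH_\pm(\xi))+O\big(t^{-1}|\xi|^{-(d+3)/2}\big).\tag{3}$$

Also,

$$F_t(\xi)\ll t^{(d-1)/2}|\xi|^{-(d+1)/2}.\tag{4}$$

**Theorem (Huxley [12] for $d=2$, Guo [8] for $d=3$).** Every ovaloid $\Omega'$ satisfies (2) for all $\theta>131/208$ if $d=2$, and for all $\theta>231/158$ if $d=3$.

For a lattice $\Lambda\subset\mathbb R^d\times\mathbb R^d$, let $\alpha(\Lambda)$ be the largest reciprocal covolume of a sublattice of any rank. Rank zero contributes $1$. Define

$$\mathsf d_H(x,y)=(Hx,y/H),\qquad \mathsf k_\vartheta(x,y)=(x\cos\vartheta-y\sin\vartheta,\ x\sin\vartheta+y\cos\vartheta).$$

**Theorem (Götze and Margulis; see [5], also quoted in [7]).** For $\nu>2/d$, $H\ge1$ and every such lattice,

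$$\int_0^{2\pi}\alpha(\mathsf d_H\mathsf k_\vartheta\Lambda)^\nu\,d\vartheta\le C(d,\nu)\,H^{\nu d-2}\alpha(\Lambda)^\nu.\tag{5}$$

We also need three standard facts from the geometry of numbers. The first two follow from Minkowski's theorems; for the third see [2].

- A lower bound on the length of the nonzero vectors of $\Lambda$ gives an upper bound on $\alpha(\Lambda)$.
- For fixed $c>0$, we have $\sum_{v\in\Lambda}e^{-c|v|^2}\ll\alpha(\Lambda)$.
- If the dual of a lattice $\Lambda\subset\mathbb R^d$ has no nonzero vector shorter than $c$, then every point of $\mathbb R^d$ is within $C(d)/c$ of $\Lambda$.

## 3. The set on which the characteristic function is large.

Let $X_i'$ be an independent copy of $X_i$. Put $c_0=1/(8\sqrt\beta)$ and

$$q(\xi)=\Big(\frac1n\sum_iE\|\xi\cdot(X_i-X_i')\|^2\Big)^{1/2}.$$

This function is continuous, even and subadditive, and $q(0)=0$.

**Lemma 1.** Under (i)–(iii),

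(a) $|f(\xi)|\le\exp(-4nq(\xi)^2)$ for all $\xi$, and $q(\xi)\ge|\xi|$ for $|\xi|\le c_0$;

(b) if $1\le D\le n^{1/8}$ and $|\xi|\le D/R$, then $f(\xi)-g(\xi)\ll D^6/n$.

**Proof.** Let $f_i(\xi)=Ee(\xi\cdot X_i)$. Since $\cos2\pi u\le1-8\|u\|^2$, we have

$$|f_i(\xi)|^2\le1-8E\|\xi\cdot(X_i-X_i')\|^2.$$

This gives the bound on $f$. Since $\|u\|^2\ge u^2-4u^4$, we also have $q(\xi)^2\ge2|\xi|^2-64\beta|\xi|^4$. This proves (a).

In (b) we may suppose that $n$ is large. We have $\sum_i|f_i(\xi)-1|^2\ll n|\xi|^4\le D^4/n$. Taylor's formula therefore gives

$$f(\xi)=\exp\{-2\pi^2n|\xi|^2+w+O(D^4/n)\},$$

where $w$ is the cubic term in $g$. This term is purely imaginary and is $O(D^3/R)$. Hence $e^w=1+w+O(D^6/n)$. ∎

**Lemma 2.** Let $0<c\le1$. Let $q\ge0$ be any continuous, even, subadditive function on $\mathbb R^d$ with $q(0)=0$ and $q(\xi)\ge|\xi|$ for $|\xi|\le c$. Suppose $1\le K\le1/\delta$, and put

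$$A=\{\xi:|\xi|\le K,\ q(\xi)\le\delta\}.$$

Then at least one of the following holds:

(a) $|A|\le C(d,c)K^{d-1}\delta^d$;

(b) there is a lattice $\Gamma$ of full rank, with no nonzero vector shorter than $c/2$, such that every point of $A$ is within $12d\delta$ of $\Gamma$.

**Proof.** The set $A$ is compact and symmetric, and it contains $0$. Put

$$m=\lfloor c/(120d\delta)\rfloor,\qquad\eta=6dm\delta\le c/20.$$

If $m=0$, then $K$ and $1/\delta$ are bounded and (a) holds. So let $m\ge1$, in which case $1/m\ll\delta$.

Two points of $A$ at distance at most $c$ are at distance at most $2\delta$. If $A$ lies in a slab of width $8$, it is covered by $O(K^{d-1})$ cubes of diameter $c$, and (a) follows. Assume from now on that $A$ lies in no such slab.

*Passage to a torus.* Choose $h_1,\dots,h_d\in A$ with the largest absolute determinant, and write $\xi=\sum_i\ell_i(\xi)h_i$. Cramer's rule gives $|\ell_i|\le1$ on $A$. By the assumption about slabs, $|\ell_i(\xi)|\le|\xi|/4$ for all $\xi$. Thus the lattice $\Gamma_0$ generated by the $h_i$ has no nonzero vector shorter than $4$.

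The torus $\mathbb T=\mathbb R^d/\Gamma_0$ has volume at most $K^d$. Give it the quotient distance, and let $\bar A$ be the image of $A$. Since $|\ell_i|\le 1$ on $A$, we have $|A|\le2^d|\bar A|$. Write $j\bar A$ for the $j$-fold sumset. These sets increase with $j$, and

$$x\in j\bar A,\quad|x|\le c\quad\Longrightarrow\quad|x|\le2dj\delta.\tag{6}$$

Indeed, a shortest lift of $x$ has the form $\xi=a_1+\dots+a_j-\sum_ik_ih_i$, with $a_1,\dots,a_j\in A$ and integers $k_i$. Applying $\ell_i$ gives $|k_i|\le j+1/4$, so $|k_i|\le j$. Hence $|\xi|\le q(\xi)\le(d+1)j\delta$.

In particular, a point of $3m\bar A$ that is within $c$ of zero is within $\eta$ of zero. Put $U=m\bar A$.

*Case 1: some $x\in(m+1)\bar A$ has distance greater than $c$ from $U$.* Write $x$ as a sum of $m+1$ elements of $\bar A$, with partial sums $x_0=0,x_1,\dots,x_{m+1}=x$. If $l\ge k+3$ and $a,a'\in\bar A$, then

$$x_k+(x-x_l)+a-a'\in U.$$

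Therefore $|(x_l+a')-(x_k+a)|>c$. The translates $x_k+\bar A$, for $k=0,3,6,\dots$, are thus at mutual distances greater than $c$.

Take a maximal subset of $\bar A$ with mutual distances greater than $c$, and let $N$ be its size. Its translates give at least $Nm/3$ such points in $\mathbb T$. Hence

$$N\ll K^d/m\ll K^d\delta\le K^{d-1}.$$

By maximality and (6), $\bar A$ is covered by $N$ balls of radius $4d\delta$. So (a) holds.

*Case 2: every point of $(m+1)\bar A$ is within $c$ of $U$.* We claim that every point of $(m+i)\bar A$ is within $\eta$ of $U$, for $1\le i\le m$. For $i=1$ this follows from (6). Adding one more element of $\bar A$ raises the distance to at most $2\eta\le c$. The difference from the nearby point of $U$ lies in $3m\bar A$, so (6) brings the distance back to at most $\eta$. This proves the claim. In particular, every point of $U+U$ is within $\eta$ of $U$.

Call two points of $U$ equivalent if their distance is at most $c$. By (6) that distance is then at most $\eta$, so this is an equivalence relation. Let $G$ be the finite set of classes.

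Define $[x]+[y]$ to be the class of a point of $U$ within $\eta$ of $x+y$. Different choices give points at distance at most $4\eta<c$, so the sum is well defined. Both ways of adding $[x],[y],[z]$ give a class with a representative within $2\eta$ of $x+y+z$, so addition is associative. Thus $G$ is a finite abelian group, with zero $[0]$ and negatives $[-x]$.

Choose a representative $\sigma(u)\in U$ for each $u\in G$. By (6), the point $\sigma(u)+\sigma(v)-\sigma(u+v)$ has a lift $\omega(u,v)\in\mathbb R^d$ of length at most $\eta$. We have

$$\omega(u,v)+\omega(u+v,w)=\omega(v,w)+\omega(u,v+w),$$

because the difference of the two sides belongs to $\Gamma_0$ and has length at most $4\eta$. Let $b(u)$ be the average of $\omega(u,w)$ over $w\in G$. Averaging the identity gives

$$\omega(u,v)=b(u)+b(v)-b(u+v).$$

Consequently $\tau=\sigma-b$ is a homomorphism from $G$ to $\mathbb T$, and it is within $\eta$ of $\sigma$.

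Let $\Gamma$ be the inverse image of $\tau(G)$ in $\mathbb R^d$. For $u\ne0$ we have $|\tau(u)|\ge c-\eta$. So $\Gamma$ is a lattice with no nonzero vector shorter than $c/2$. Every sum of at most $m$ elements of $A$ is within $2\eta$ of $\Gamma$.

It remains to sharpen this distance for a single $a\in A$. Write $a=h+\zeta$ with $h\in\Gamma$ and $|\zeta|\le2\eta$. For each $j\le m$, the vector $j\zeta$ is within $2\eta$ of a point of $\Gamma$. If $|(j-1)\zeta|\le2\eta$, that point has length at most $6\eta<c/2$, and so it is zero. By induction $|m\zeta|\le2\eta$. Hence $|\zeta|\le12d\delta$, which is (b). ∎

## 4. Uniform bounds for the lattice remainder.

The lattice in Lemma 2 depends on $n$ and on the distributions, while (2) assumes no uniformity. We first show that the uniformity we need is automatic. For a lattice $\Lambda\subset\mathbb R^d$, put

$$\mathcal E_\Lambda(t,x)=\operatorname{covol}(\Lambda)\,\#\big(\Lambda\cap(x+t\Omega)\big)-t^d|\Omega|.$$

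This function is $\Lambda$-periodic in $x$. If $\Gamma$ is the dual lattice, its Fourier series is

$$\sum_{h\in\Gamma\setminus\{0\}}F_t(h)e(-h\cdot x).\tag{7}$$

**Lemma 3.** Let $\theta$ be admissible for the ovaloid $\Omega$, and let $c>0$. Then $\mathcal E_\Lambda(t,x)\ll t^\theta$, uniformly over $t\ge1$, $x\in\mathbb R^d$ and all lattices $\Lambda$ whose dual has no nonzero vector shorter than $c$. Moreover $\theta\ge(d-1)/2$.

**Proof.** Consider the open set of pairs $(T,b)$ with $T$ a nonsingular matrix and $-b$ interior to $\Omega$. Apply (2) to $\Omega'=T^{-1}(\Omega+b)$. It shows that this open set is the union over $N=1,2,\dots$ of the sets

$$\mathcal F_N=\{(T,b):|\mathcal E_{T\mathbb Z^d}(t,tb)|\le Nt^\theta\text{ for all }t>1\}.$$

Each $\mathcal F_N$ is relatively closed. Indeed, if $(T_j,b_j)\to(T,b)$ and $\lambda>1$, the corresponding bodies eventually satisfy $\lambda^{-1}\Omega_j'\subset\Omega'\subset\lambda\Omega_j'$. The bound passes to the limit on letting $j\to\infty$ and then $\lambda\downarrow1$.

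By Baire's theorem, some $\mathcal F_N$ contains a product $\mathcal U\times\mathcal V$ of open balls. We may suppose that the closure of $\mathcal U$ consists of nonsingular matrices. For all $t$ beyond some $t_0$ and all $T\in\mathcal U$, the ball $t\mathcal V$ contains a fundamental domain of $T\mathbb Z^d$. For $t\le t_0$ the remainder is bounded. By periodicity,

$$\mathcal E_{T\mathbb Z^d}(t,x)\ll(1+t)^\theta\qquad(T\in\mathcal U,\ t>0,\ x\in\mathbb R^d).\tag{8}$$

Now let $\Lambda$ be as in the statement, and let $T_0$ be the centre of $\mathcal U$. For any $s>0$, each column of $sT_0$ is within $C(d)/c$ of a vector of $\Lambda$. Thus, for a large constant $s$ that does not depend on $\Lambda$, there is a sublattice $sT\mathbb Z^d\subset\Lambda$ with $T\in\mathcal U$. The remainder $\mathcal E_\Lambda(t,x)$ is the average of

$$s^d\,\mathcal E_{T\mathbb Z^d}\big(t/s,(x-\lambda)/s\big)$$

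over coset representatives $\lambda$ of this sublattice. So (8) gives the first assertion.

By (7), it follows that $F_t(h)\ll t^\theta$ for a fixed nonzero $h\in\mathbb Z^d$. Since $H_+(h)\ne H_-(h)$, the sum in (3) does not tend to zero as $t\to\infty$. Hence $\theta\ge(d-1)/2$. ∎

Next we allow the dual lattice to be slightly displaced. Fix a smooth function $\chi$ supported in $\{1/2\le|u|\le2\}$.

**Lemma 4.** Let $\theta$ be admissible for $\Omega$, and let $\Gamma$ be a lattice with no nonzero vector shorter than $c$. For $t\ge1$, $K\ge c$, $|\zeta|\le K/4$ and $x\in\mathbb R^d$,

$$\sum_{h\in\Gamma}\chi\Big(\frac{h+\zeta}K\Big)F_t(h+\zeta)e(h\cdot x)\ll(1+t|\zeta|)^{d+1}t^\theta+(tK)^{(d-3)/2}.$$

The constant depends only on $\Omega,\theta,c$ and $\chi$.

**Proof.** Let $\Lambda$ be the dual of $\Gamma$. Suppose $w(u)=\int\hat w(y)e(u\cdot y)\,dy$ is smooth, has compact support and vanishes at $0$. By (7) and Lemma 3,

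$$\sum_{h\in\Gamma}w(h/K)F_t(h)e(h\cdot x)=\int\hat w(y)\,\mathcal E_\Lambda(t,-x-y/K)\,dy\ll t^\theta\int|\hat w|.\tag{9}$$

We shall express the displaced sum through two sums of this kind.

Put $z=\zeta/K$ and

$$b_\pm(u)=\chi(u+z)\frac{\rho_\pm(u+z)}{\rho_\pm(u)}\,e\big(tK\{H_\pm(u+z)-H_\pm(u)\}\big).$$

These functions are supported in $\{1/4\le|u|\le9/4\}$. On their support, each derivative of the phase is $O(tK|z|)=O(t|\zeta|)$. So the derivatives of $b_\pm$ of order $j\ge 0$ are $O((1+t|\zeta|)^j)$.

Choose a constant $\kappa>0$ with $0<\kappa(H_+-H_-)\le1/2$ on $\{1/8\le|u|\le4\}$. On that annulus $e(\kappa H_+)-e(\kappa H_-)$ is bounded away from zero. The two equations

$$w_0+w_1e(\kappa H_\pm)=b_\pm$$

therefore have smooth solutions $w_0,w_1$, with the same bounds on support and derivatives as $b_\pm$. In particular $w_0,w_1$ are bounded, and $\int|\hat w_i|\ll(1+t|\zeta|)^{d+1}$.

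Put $t'=t+\kappa/K$, so that $t\le t'\ll t$. By (3) and homogeneity,

$$\chi\Big(\frac{h+\zeta}K\Big)F_t(h+\zeta)=w_0(h/K)F_t(h)+(t/t')^{(d-1)/2}w_1(h/K)F_{t'}(h)+O\big(t^{(d-3)/2}K^{-(d+3)/2}\big).$$

Only $O(K^d)$ points $h$ contribute. Multiply by $e(h\cdot x)$, sum over these points, and apply (9) at $t$ and at $t'$. ∎

## 5. The probability of an ovaloid.

The preceding lemmas combine to give the general upper bound.

**Theorem 1.** Let $\Omega$ be an ovaloid, and let

$$0<\gamma<\min\{1,\ (d-\theta(\Omega))/2\}.$$

There are $\epsilon>0$ and $C$, depending only on $\Omega,\beta,\gamma$, such that under (i)–(iii),

$$\big|P[S\in x_0+t\Omega]-\Psi(x_0+t\Omega)\big|\le Cn^{-\gamma}$$

for all $x_0\in\mathbb R^d$ and $0<t\le n^{1/2+\epsilon}$.

**Proof.** Choose an admissible $\theta<d$ with $\gamma'=\min\{1,(d-\theta)/2\}>\gamma$. For $0<\epsilon\le1/8$ put

$$D=n^\epsilon,\qquad\delta=D/R.$$

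We shall bound the error by $O(D^{C_d}n^{-\gamma'}\log n)$, where $C_d$ depends only on $d$. A small enough $\epsilon$ then gives the theorem.

We may assume that $n$ is large. We may also assume $t\ge2$. Smaller values follow by monotonicity of the probability, since $|\Psi|(x_0+2\Omega)\ll R^{-d}\le1/n$.

*Smoothing.* Let $V$ be independent of $S$, with a Schwartz density whose transform $v(\xi)=Ee(\xi\cdot V)$ is supported in the unit ball. Put $S^*=S+4\delta V$, and let $\Psi^*$ be the convolution of $\Psi$ with the law of $4\delta V$.

Let $s=D\delta\le1$. Except on an event of probability $O(1/n)$, both $4\delta V$ and $-4\delta V$ belong to $s\Omega$. Hence, up to $O(1/n)$, the probability $P[S\in x_0+t\Omega]$ lies between the two numbers $P[S^*\in x_0+(t\pm s)\Omega]$. By (1),

$$\Psi^*(x_0+(t\pm s)\Omega)-\Psi(x_0+t\Omega)\ll R^{-d}t^{d-1}s+1/n\ll D^{d+1}/n.$$

It is therefore enough to estimate, for $1\le t\le2DR$,

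$$P[S^*\in x_0+t\Omega]-\Psi^*(x_0+t\Omega)=\int F_t(\xi)e(-\xi\cdot x_0)v(4\delta\xi)\{f(\xi)-g(\xi)\}\,d\xi.\tag{10}$$

Both $F_t$ and the volume of the region of integration are bounded by powers of $n$. So the contribution of $g$ from $|\xi|>\delta$ is smaller than any power of $1/n$. By Lemma 1(a), the same is true of the contribution of $f$ from any set on which $q>\delta$. We omit such contributions below.

Take a smooth partition of unity

$$1=\chi_0(\xi)+\sum_K\chi(\xi/K),\qquad K=c_0,2c_0,4c_0,\dots,$$

with $\chi_0$ supported in $|\xi|\le c_0$ and $\chi$ as in section 4. Since $q(\xi)\ge|\xi|$ on the support of $\chi_0$, only $|\xi|\le\delta$ matters there. By Lemma 1(b), this part of (10) is

$$O(t^d\delta^dD^6/n)=O(D^{2d+6}/n).$$

The remaining parts are

$$I_K=\int\chi(\xi/K)F_t(\xi)\,Ee\big(\xi\cdot(S^*-x_0)\big)\,d\xi.$$

They vanish unless $2K\le1/\delta$, so there are $O(\log n)$ of them. For each, apply Lemma 2 with $c=c_0$ and with $\max(1,2K)$ in place of $K$.

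*Alternative (a).* By (4),

$$I_K\ll t^{(d-1)/2}K^{-(d+1)/2}K^{d-1}\delta^d\ll D^{2d}R^{-(d+1)/2}K^{(d-3)/2}.$$

If $d\ge3$, this is $O(D^{2d}R^{-2})$, because $K\le R$. If $d=2$, it is $O(D^4R^{-3/2})=O(D^4R^{\theta-2})$, because $\theta\ge1/2$ by Lemma 3.

*Alternative (b).* We may restrict the integral to the balls of radius $12d\delta$ about the points of $\Gamma$. For large $n$ these balls are disjoint and $12d\delta\le K/4$. With $Z=S^*-x_0$, the restricted integral equals

$$E\int_{|\zeta|\le12d\delta}e(\zeta\cdot Z)\sum_{h\in\Gamma}\chi\Big(\frac{h+\zeta}K\Big)F_t(h+\zeta)e(h\cdot Z)\,d\zeta.$$

Lemma 4 bounds the inner sum for every value of $Z$. Since $t\delta\le2D^2$,

$$I_K\ll\delta^d\big\{D^{2d+2}t^\theta+(tK)^{(d-3)/2}\big\}\ll D^{C_d}(R^{\theta-d}+R^{-2}).$$

Under either alternative $I_K\ll D^{C_d}n^{-\gamma'}$. Summing over $K$ finishes the proof. ∎

## 6. The exponent in the chi-square approximation.

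For centred balls the Edgeworth term vanishes, and Theorem 1 has a converse.

**Theorem 2.** Put $\gamma_d=(d-\theta_d)/2$.

(a) If $\gamma<\gamma_d$, then $\Delta_n\le C(d,\beta,\gamma)n^{-\gamma}$ under (i)–(iii).

(b) If $\gamma>\gamma_d$, there is a $\beta$ for which no such constant exists, even among identically distributed summands with finitely many values in a translate of a lattice.

**Proof.** (a) The number of integer points in the ball of radius $t$ about the origin is constant while $t^2$ lies between consecutive integers. Over the same range the volume changes by an amount of order $t^{d-2}$. Hence $\theta_d\ge d-2$, and $\gamma_d\le1$.

Theorem 1 now gives the assertion for radii $t\le n^{1/2+\epsilon}$. At the largest of these radii, the normal probability of the complement of the ball is $O(1/n)$. All larger radii are therefore covered by monotonicity.

(b) Suppose that for each $\beta$ a bound with exponent $\gamma$ holds for the summands described. We show that $\gamma\le\gamma_d$.

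First let $X_i$ be uniform on $\{-1,1\}^d$. Then $|S|^2$ is an integer, and it is at most $2dn$ with probability at least $1/2$. It has an atom of size at least $1/(4dn+2)$, so $\gamma\le1$.

Next fix a nonsingular matrix $T$, and let $\Lambda=T\mathbb Z^d$. The convex cone generated by the matrices $\lambda\lambda^\top$, $\lambda\in\Lambda$, is dense in the positive semidefinite cone. It therefore contains every positive definite matrix. Apply this to $I$ minus a small multiple of the sum of $\lambda\lambda^\top$ over $T\{-1,0,1\}^d$. We obtain

$$I=\sum_{\lambda\in\Sigma}\pi_\lambda\lambda\lambda^\top,$$

where $\Sigma\subset\Lambda$ is finite and symmetric, $\Sigma\supset T\{-1,0,1\}^d$, and $\pi_\lambda=\pi_{-\lambda}>0$. After multiplying $T$ by a constant we may assume $\sum\pi_\lambda=1$. This only dilates the corresponding ellipsoids.

The monomials of degree at most two are linearly independent on $\Sigma$. So for every sufficiently small $\mu\in\mathbb R^d$ there is a distribution on $\Sigma$ with mean $\mu$, covariance $I$ and masses at least $\pi_\lambda/2$.

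Let $x$ lie in a fixed bounded fundamental domain of $\Lambda$, and let $t$ be large. Take $n=\lceil t^2\rceil$ and $\mu=x/n$. Let $X_i+\mu$ have the distribution just constructed. Then (i)–(iii) hold with a fixed $\beta$, and $S$ takes values in $\Lambda-x$. For $y\in\Lambda-x$,

$$P[S=y]=|\det T|\int_{T^\top\xi\in[-1/2,1/2]^d}f(\xi)e(-\xi\cdot y)\,d\xi.$$

The masses at $0$ and at the columns of $T$ are bounded below. Hence $q(\xi)\ge c|\xi|$ on the region of integration, for a fixed $c>0$. With $D=n^\epsilon$ and $0<\epsilon\le 1/8$, Lemma 1 gives

$$P[S=y]=|\det T|\,\psi(y)+O(D^{d+6}R^{-d}/n).$$

Sum this over $|y|\le u$, where $u\le R$. The odd part of $\psi$ in (1) has integral zero over the ball. It is $O(R^{-d-1})$ and its gradient is $O(R^{-d-2})$, so its lattice sum is $O(R^{-2})$.

Write $\mathcal E(r)=\mathcal E_\Lambda(r,x)$ for the unit ball, with $\mathcal E(0-)=0$. The assumed bound on $\Delta_n$ now yields

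$$\int_{[0,u]}e^{-r^2/(2n)}\,d\mathcal E(r)\ll R^dD^{d+6}n^{-\gamma},\qquad0\le u\le R.$$

The function $e^{r^2/(2n)}$ is monotone and bounded on $[0,R]$. Partial integration therefore gives

$$\mathcal E_\Lambda(t,x)\ll t^{d-2\gamma+2(d+6)\epsilon},$$

uniformly in $x$. Since $T$ and $\epsilon$ were arbitrary, $\theta_d\le d-2\gamma$. ∎

To evaluate $\gamma_4$ we need one more lattice point estimate.

**Lemma 5.** For $d\ge4$, $\theta_d=d-2$.

**Proof.** Only the upper bound remains to be shown. Fix a positive definite form $Q(x)=x\cdot Mx$. We count the points $m\in\mathbb Z^d$ with $Q(m-a)\le t^2$, for $t\ge2$ and arbitrary $a\in\mathbb R^d$. Put $z=t^{-2}-2i\tau$ and

$$\Theta(\tau)=\sum_me^{-\pi zQ(m-a)},\qquad\Theta_0(\tau)=\int e^{-\pi zQ(x)}dx=(\det M)^{-1/2}z^{-d/2}.$$

On $[0,\infty)$, bound the indicator of $[0,t^2]$ above and below by smooth functions $w$. Choose them equal to $1$ on $[0,t^2-1]$, supported in $[-1,t^2+1]$, and with derivatives bounded independently of $t$. Then $\int w(Q(x))\,dx$ differs from the volume of the ellipsoid by $O(t^{d-2})$. With $W(u)=w(u)e^{\pi u/t^2}$, Fourier inversion gives

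$$\sum_mw(Q(m-a))-\int w(Q(x))\,dx=\int\hat W(\tau)\{\Theta(\tau)-\Theta_0(\tau)\}\,d\tau.\tag{11}$$

Integration by parts gives $\hat W(\tau)\ll\min(t^2,|\tau|^{-1},|\tau|^{-2})$. This bound has integral $O(\log t)$.

If $|\tau|\le1/t$, then $\lambda=\operatorname{Re}(1/z)\ge1/5$ and $|z|^{-2}=t^2\lambda$. Poisson summation gives

$$\Theta-\Theta_0\ll t^{d/2}\lambda^{d/4}e^{-c\lambda}\ll t^{d/2}.$$

If $|\tau|>1/t$, then $\Theta_0\ll t^{d/2}$. As $d/2\le d-2$, these terms contribute $O(t^{d-2}\log t)$ to (11).

We have $|\Theta(-\tau)|=|\Theta(\tau)|$. So it suffices to show, for every $\epsilon>0$, that

$$\int_0^1|\Theta(\tau_0+s^2\sigma)|\,d\sigma\ll t^{d-2+d\epsilon}\qquad\text{for }\tau_0\ge1/t,\ s=\min(\tau_0,1).\tag{12}$$

Indeed, successive intervals $[\tau_0,\tau_0+s^2]$ cover $[1/t,\infty)$, and the bound for $\hat W$ varies by a bounded factor on each.

In the double sum for $|\Theta|^2$, over $m$ and $m'$, put $k=m-m'$ and $y=m'-a+k/2$. Then apply Poisson summation in $y$. This gives

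$$|\Theta(\tau)|^2=\sum_ke^{-\pi Q(k)/(2t^2)}\sum_ye^{-2\pi Q(y)/t^2}e(2\tau y\cdot Mk)\ll t^d\sum_{k,l\in\mathbb Z^d}e^{-c|k|^2/t^2-ct^2|l-2\tau Mk|^2}.$$

Let $\mathsf u_\tau(x,y)=(x-\tau y,y)$ and $\Lambda_0=\mathbb Z^d\times2M\mathbb Z^d$. The last display implies

$$|\Theta(\tau)|\ll t^{d/2}\alpha(\mathsf d_t\mathsf u_\tau\Lambda_0)^{1/2}.\tag{13}$$

For $\tau=\tau_0+s^2\sigma$ we have $\mathsf d_t\mathsf u_\tau\Lambda_0=\mathsf d_{ts}\mathsf u_\sigma\Lambda_1$, where

$$\Lambda_1=\{((l-\tau_0y)/s,\ sy):l\in\mathbb Z^d,\ y\in2M\mathbb Z^d\}.$$

The nonzero vectors of $\Lambda_1$ have length bounded below. This is immediate when $s=1$. When $s=\tau_0<1$ and $|sy|<1/2$, the first component has length at least $1/2$ if $l\ne0$, and equals $-y$ if $l=0$. Thus $\alpha(\Lambda_1)\ll1$.

Finally, put $H=ts\ge1$ and $\sigma=\tan\vartheta$, with $0\le\vartheta\le\pi/4$. Then

$$\mathsf d_H\mathsf u_\sigma=\begin{pmatrix}\sec\vartheta&0\\-H^{-2}\sin\vartheta&\cos\vartheta\end{pmatrix}\mathsf d_H\mathsf k_\vartheta.$$

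The displayed block matrix and its inverse are bounded, so it changes $\alpha$ by a bounded factor. Since $\alpha\ge1$, inequality (5) with $\nu=1/2+\epsilon$ gives

$$\int_0^1\alpha(\mathsf d_H\mathsf u_\sigma\Lambda_1)^{1/2}d\sigma\ll t^{d/2-2+d\epsilon}.$$

Together with (13), this proves (12). ∎

**Theorem 3.** Under (i)–(iii), for every $\epsilon>0$,

$$\Delta_n\le C(d,\beta,\epsilon)\times\begin{cases}n^{-285/416+\epsilon},&d=2,\\n^{-243/316+\epsilon},&d=3,\\n^{-1+\epsilon},&d\ge4.\end{cases}$$

Moreover $\gamma_2\le3/4$, $\gamma_3\le1$, and $\gamma_d=1$ for $d\ge4$.

**Proof.** Combine Theorem 2 with the theorem of Huxley and Guo and with Lemma 5. The upper bounds for $\gamma_2$ and $\gamma_3$ follow from $\theta_d\ge(d-1)/2$, which is part of Lemma 3. ∎

By Theorem 2, the bound $\Delta_n\le C(\beta,\epsilon)n^{-3/4+\epsilon}$ holds in the plane for all $\beta$ and $\epsilon$ if and only if $\theta_2=1/2$. The latter statement is the conjecture of the Gauss circle problem, extended to all ellipses.

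## 7. Application to tests based on fractile groups.

Divide $nk$ independent observations on a pair $(X,Y)$ into $k$ groups of size $n$, using the covariates alone. Let $(X_{rs},Y_{rs})$ be the $s$-th observation in group $r$. Suppose the hypothesis specifies a continuous conditional distribution function $G_x$ of $Y$ given $X=x$. Take any score $J:(0,1)\to\mathbb R^d$ with

$$\int J=0,\qquad\int JJ^\top=I,\qquad\int|J|^4\le\beta,$$

and put

$$T_r=\frac1n\Big|\sum_{s=1}^nJ\big(G_{X_{rs}}(Y_{rs})\big)\Big|^2.$$

If $J$ is constant on each of the $d+1$ intervals cut out by $p_1<\dots<p_d$, then $T_r$ is the frequency $\chi^2$ of [4]. In that case only the $d$ quantile curves need to be specified.

Under the hypothesis, the variables $G_{X_{rs}}(Y_{rs})$ are independent and uniform, so the $T_r$ are independent. Fix any critical values $x_1,\dots,x_k$. By Theorem 2, the joint law of the $k$ decisions $1\{T_r>x_r\}$ is within $C(d,\beta,\gamma)\,kn^{-\gamma}$ in total variation of the law computed from independent $\chi^2_d$ variables, for every $\gamma<\gamma_d$.

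This error tends to zero as $k\to\infty$ if $n\ge k^\rho$, where

- $\rho>416/285$ for $d=2$;
- $\rho>316/243$ for $d=3$;
- $\rho>1$ for $d\ge4$.

Each threshold is below the value $1+1/d$ that comes from Esseen's bound. We do not claim that these conditions are necessary for a particular statistic such as $\max_rT_r$, for which estimates confined to the tail can also be used.
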